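# AN EXPONENTIAL LOWER BOUND FOR CONJUGATE GRADIENT ALGORITHMS ON M-MATRIX COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear complementarity problem with a symmetric positive definite M-matrix of order $n$ can be solved through at most $n$ nested linear systems. We show that the number of systems can become exponential when they are solved, in exact arithmetic, by the feasible conjugate gradient iterations of Polyak or O'Leary. Started at zero, Polyak's algorithm needs at least $2^{n/6}-1$ outer iterations on a family of five-point matrices with variable coefficients of polynomial length. Started at a suitable point, O'Leary's algorithm needs at least $2^{n/48}$ on a second sparse family, with diagonal, tridiagonal, no-fill incomplete Cholesky, or linear SSOR scaling. The second family depends on the SSOR parameter, and we do not bound the length of its entries. All of the examples are very ill conditioned.

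## 0. Introduction

We study the algorithms of Polyak [12] and O'Leary [11] on the problem

$$\min_x\; f(x)=\tfrac12x^TAx-x^Tb,\qquad x\ge0, \tag{1}$$

where $A$ is an $n\times n$ Stieltjes matrix: symmetric, positive definite, and nonpositive off the diagonal. Discrete obstacle problems have this form, as do two of the three groups of test problems in [11].

Theorem 1 of [11] proves finite termination by counting linear systems. For (1) this gives at most $2^n$ outer iterations, but much more seems to be true. Since $A^{-1}\ge0$, the systems chosen by the outer iteration from $x=0$ have feasible solutions. If those solutions are reached, the index sets are nested and $n$ systems suffice [2, 4]. O'Leary points this out in Section 1 of [11], and uses it in Section 2.2 to simplify the SSOR scaling.

The conjugate gradient path to a feasible solution, however, need not be feasible. We show that this gap is enough to make the worst case $2^{\Theta(n)}$, even on sparse M-matrices, and that none of the four linear scalings named above prevents it. Known exponential examples for related algorithms [3, 5] do not apply, since those algorithms are polynomial on this class.

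Section 1 states the algorithms. Section 2 constructs a five-point problem on which Polyak's algorithm counts in binary. In Section 3 we prove that very large eigenvalues leave the conjugate gradient path unchanged in the limit, and use this to carry the example over to the scaled algorithm. Section 4 compares the results with those for other algorithms, and Section 5 discusses their scope.

The component of a vector $w$ belonging to the variable $z$ is written $w(z)$, and $e_z$ is the corresponding unit vector. The residual is $r=b-Ax$, and $\|w\|_A^2=w^TAw$. The *length* of a step $\tau p$ is the number $\tau$. All arithmetic is exact.

## 1. Conjugate Gradient Algorithms for M-Matrix Problems

For problem (1), the algorithms in Section 1 of [11] are as follows.

**Outer Iteration.** Declare free the variables in $J=\{z: x(z)>0\text{ or }r(z)\ge0\}$, and perform an inner iteration. Repeat until $x$ is optimal.

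**Inner Iteration (Polyak).** Residuals and directions are restricted to $J$.

(a) Set $p=r$.

(b) Step along $p$ with length $a_{cg}=r^Tr/p^TAp$, shortened if necessary to keep $x\ge0$.

(c) If the new residual is zero, end the inner iteration. Otherwise, if some free variables are zero, *fix* them by removing them from $J$, and restart at (a).

(d) Otherwise replace $p$ by $r_{new}+\beta p$, where $\beta=\|r_{new}\|^2/\|r_{old}\|^2$, and go to (b).

**Inner Iteration (O'Leary).** Take one unscaled steepest descent step, shortened if necessary, and fix any free variable that is then zero. Next run scaled conjugate gradients with a positive definite matrix $\bar M$, starting with $p=\bar M^{-1}r$. If a variable reaches zero in this run, fix it and restart with a new steepest descent step. End when the residual on $J$ is zero.

Call $x\ge0$ *stationary* if $r(z)=0$ whenever $x(z)>0$. A stationary point is determined by its support. Each inner iteration decreases $f$ and ends at a stationary point [11]. A *violator* is a variable with $x(z)=0<r(z)$. Neither algorithm halts while there is a violator.

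At a stationary point $r_J\ge0$, so the correction $A_{JJ}^{-1}r_J$ is nonnegative, and positive on the violators. If it is applied in full, the support grows. Hence exact solves finish in at most $n$ outer iterations from any stationary point. This is Chandrasekaran's argument [2].

We will follow only the beginning of each inner iteration, and deduce its outcome from the descent property. Let $x$ be a stationary point at which no zero variable has zero residual. An *opening* from $x$ is an initial sequence of steps of Polyak's inner iteration, each of which either

- has length $a_{cg}$ and leaves all free variables positive, or
- has length less than $a_{cg}$ and brings exactly one variable to zero.

Let the last step go from $y'$ to $y$, and let $J'$ be the free set afterwards. Since the length of this step is at most $a_{cg}$,

$$f(y)\le\varphi:=f(y')-\tfrac12\|y-y'\|_A^2. \tag{2}$$

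We say that $x$ *leads to* a class of stationary points if, for some opening, the class contains every stationary point that has support in $J'$ and satisfies $f\le\varphi$. Polyak's inner iteration then ends in that class.

## 2. An Example for Polyak's Algorithm

The example has a chain of variables $s_k$, fed from one end. Each binary digit is a tightly coupled pair $(h_k,g_k)$, fed from the chain through a variable $t_k$. Two effects make the algorithm count:

- The more significant pairs have larger diagonal entries. When released, they overshoot, return to zero, and are fixed again.
- When a pair does become positive, a conjugate direction drives $s_k$ to zero. This cuts the chain and clears the less significant digits.

### 2.1 The Matrix and Its Stationary Points

Let $N\ge2$ and $L=2N$. The $6N$ variables are $s_k,t_k$ for $1\le k\le L$, and $h_k,g_k$ for even $k$ in this range. Put $s_0=1$ and

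$$a_k=K^{-\lceil k/2\rceil},\qquad \delta_k=\varepsilon^{10L-6k+1},\qquad \eta=\varepsilon^{10L},$$

and define

$$\begin{aligned}
f={}&\sum_{k=1}^L\Big[a_k\big(4t_k^2+2s_k^2-8\varepsilon^3s_{k-1}t_k-4\varepsilon^5s_{k-1}s_k\big)+2\eta(s_k+t_k)\Big]\\
&+\sum_{k\text{ even}}\Big[a_k\big(\tfrac12(h_k-g_k)^2+\tfrac12\delta_k^2h_k^2-\varepsilon\delta_kh_k(t_k+s_k)\big)+2\eta h_k-\eta g_k\Big].
\end{aligned}\tag{3}$$

The parameters are chosen in the following order.

First, $K$ is a sufficiently large power of two, independent of $N$. We write $X\approx Y$ if $\|X-Y\|\le C/K$, where $C$ denotes a constant independent of $K$ and $N$.

Next, throughout Section 2, $O(X)$ denotes a quantity bounded by $2^{cN^2}|X|$, where $c$ depends only on $K$. For positive quantities, $X\asymp Y$ means $X=O(Y)$ and $Y=O(X)$.

Finally, $\varepsilon=2^{-c'N^2}$, where the integer $c'$ is so large that every $O(\varepsilon)$ below is at most $1/K$ in magnitude.

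We have $\|A\|\le1$, so a step of length at most $2K^N$ magnifies an estimate by a factor of at most $CK^N$. The growth over $2N+2$ such steps is absorbed in the $O$ notation. Each inner iteration is analyzed from an exact stationary point, so errors do not accumulate between them. Thus $c'$ is independent of $N$.

With nonexistent variables read as zero, the residuals are

$$\begin{aligned}
r(t_k)&=a_k(8\varepsilon^3s_{k-1}-8t_k+\varepsilon\delta_kh_k)-2\eta,\\
r(s_k)&=a_k(4\varepsilon^5s_{k-1}-4s_k+\varepsilon\delta_kh_k)+a_{k+1}(8\varepsilon^3t_{k+1}+4\varepsilon^5s_{k+1})-2\eta,\\
r(h_k)&=a_k\big(g_k-h_k-\delta_k^2h_k+\varepsilon\delta_k(t_k+s_k)\big)-2\eta,\\
r(g_k)&=a_k(h_k-g_k)+\eta .
\end{aligned}\tag{4}$$

In the coordinates $s_k,\ t_k,\ \delta_kh_k,\ h_k-g_k$, the quadratic part of (3) is diagonal with entries $\asymp1$, apart from terms $O(\varepsilon)$. Hence $A$ is a Stieltjes matrix, and for every $w$,

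$$w(s_k),\quad w(t_k),\quad w(h_k)-w(g_k),\quad \delta_kw(h_k),\quad \delta_kw(g_k)\quad\text{are }O(\|w\|_A). \tag{5}$$

Let $0\le m\le L$, and let $H$ be a set of even numbers in $[2,m]$. A stationary point has *type* $[m;H]$ if its positive variables are

- $s_i,t_i$ for $i\le m$,
- $h_i,g_i$ for $i\in H$, and
- any subset of the remaining $g_i$, which we call *idle*.

For $m\in H$, type $[m;H]'$ is the same except that $s_m=0$. The origin has type $[0;\emptyset]$.

**Lemma 1** At a stationary point of type $[m;H]$ or $[m;H]'$, statements (i) and (ii) hold.

(i) Each idle $g_i$ is $0$ or $\eta/a_i$. The other positive variables satisfy

$$s_i\asymp\varepsilon^{5i},\qquad t_i\asymp\varepsilon^{5i-2},\qquad \delta_ih_i\asymp\delta_ig_i\asymp\varepsilon^{5i-1}.$$

For $i\le m$ outside $H$, $s_i=\varepsilon^2t_i(1+O(\varepsilon))$.

(ii) The violators are the following, and every other zero variable has negative residual:

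- the idle $g_i$ that are zero, with residual $\eta$;
- $h_i$ for even $i\le m$ outside $H$, with residual $\rho_i=a_i\varepsilon\delta_it_i(1+O(\varepsilon))\asymp\varepsilon^{10L-i}$;
- in type $[m;H]$ with $m<L$, the variables $t_{m+1}$ and $s_{m+1}$, with residuals $\asymp\varepsilon^{5m+3}$ and $\asymp\varepsilon^{5m+5}$;
- in type $[m;H]'$, the variable $s_m$, with residual $\asymp\varepsilon^{5m}$.

(iii) At any stationary point with $s_k=0$, we have $s_i=t_i=h_i=0$ for all $i>k$.

**Proof:** A positive $g_i$ equals $h_i+\eta/a_i$. Eliminate these variables, and put $\hat s_i=s_i/\varepsilon^{5i}$, $\hat t_i=t_i/\varepsilon^{5i-2}$ and $\hat h_i=\delta_ih_i/\varepsilon^{5i-1}$. Up to changes $O(\varepsilon)$ in the coefficients and right sides, the equations of the positive variables become

$$\hat t_i=\hat s_{i-1},\qquad \hat h_i=\hat t_i,\qquad \hat s_i=\hat s_{i-1}+\hat h_i/4,$$

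with $\hat h_i=0$ for $i\notin H$. This triangular system has inverse $O(1)$, and its solution lies between $1$ and $(5/4)^N$. This proves (i). Substitution in (4) gives (ii).

For (iii), the positive variables of index greater than $k$ satisfy a linear system of their own. Eliminating the $g_i$ leaves a Stieltjes system whose right sides are $-\eta$ or $-2\eta$. Its solution is nonpositive, so it can contain no variables. ∎

### 2.2 The Inner Iterations

We consider three kinds of starting point $x^0$.

| Case | Type of $x^0$ | Leading variables |
|---|---|---|
| Advance | $[k-1;H]$, with $k\le L$ | $t_k,\ s_k$ |
| Repair | $[k;H]'$ | $s_k$ |
| Carry | $[L;H]$, with $k$ the largest even index outside $H$ | $h_k$ |

Put $a=a_k$, and let $\Pi$ be the set of even indices $l<k$ outside $H$. The pairs $(h_l,g_l)$ with $l\in\Pi$ are called *pending*; they satisfy $a_l\ge Ka$. In a carry we assume $\Pi\ne\emptyset$, and write $\rho=\rho_k$ and $\delta=\delta_k$.

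**Lemma 2** In each case the first step has length $a_{cg}$ and leaves all free variables positive. The next $2|\Pi|$ steps have length less than $a_{cg}$. They fix $h_l$ and then $g_l$, for each $l\in\Pi$ in increasing order, and no other variable reaches zero. Their lengths total at most $5/(Ka)$.

**Proof:** The first direction $r^0$ is nonnegative, and positive on the free variables that are zero. This gives the first assertion. By (4) and Lemma 1, the new residual is

$$r^1=\sigma(e_Z+O(\varepsilon)),$$

where $Z$, $\sigma$ and the first step length $\alpha$ are as follows.

| Case | $a\alpha$ | $Z$ | $\sigma$ |
|---|---|---|---|
| Advance | $1/8+O(\varepsilon^4)$ | $s_k$ | $r^0(s_k)/2$ |
| Repair | $1/4+O(\varepsilon^{8L})$ | $s_{k-1}$ | $\varepsilon^5r^0(s_k)$ |
| Carry | $1+O(\varepsilon)$ | $g_k$ | $\rho$ |

Indeed, in an advance $r^1(t_k)=O(\varepsilon^{5k+2})$ and $r^1(s_{k-1})=O(\varepsilon^{5k+1})$, while $\sigma\asymp\varepsilon^{5k}$. In an advance or repair, all other components off $Z$ are $O(\varepsilon^{9L})$. In a carry, $r^0=\rho(e_{h_k}+O(\varepsilon))$.

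The second direction is $r^1+\beta r^0$ with $0\le\beta\le2$. In an advance or repair, $\beta r^0=O(\varepsilon\sigma)$.

*The variables that are not pending.* Consider any further sequence of at most $2N$ steps, of total length at most $5/(Ka)$. Let the first use the direction just described and the others the current residual, and suppose that only pending variables are fixed.

Let $Q=\{h_k,g_k\}$ in a carry, and $Q=\{Z\}$ otherwise. The entries of $A$ joining $Q$ to its complement are $O(\varepsilon)$, so the residual outside $Q$ stays $O(\varepsilon\sigma)$. Also $\|A_{QQ}\|\le4a$; in a repair this uses $a_{k-1}=a_k$. Therefore $r/\sigma\approx e_Z$ throughout. Since $p^TAp\le r^TAr$, every step has

$$a_{cg}\ge 1/(5a). \tag{6}$$

The total displacement has norm at most $C\sigma/(Ka)$. We check that no variable outside the pending pairs reaches zero.

- By Lemma 1, the non-idle variables that were positive at $x^0$ change by a relative amount $O(\varepsilon)$.
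- The leading variables are at least $\sigma/(5a)$ after the first step, so they stay positive.
- In a carry, $g_k$ increases.
- Any other idle $g_i$ that is not pending is decoupled from the other free variables, and has $a_i\le a$. This occurs only in an advance or repair, where $a\alpha<1/3$. Its residual stays nonnegative, so it does not decrease.

*The pending variables.* Let $l\in\Pi$ and $u=\alpha\rho_l$. After the first step, $h_l=u$ and $0<g_l=O(\varepsilon u)$. While $h_l$ and $g_l$ lie in $[0,2u]$, the free components of the direction are

$$p(h_l)=-a_l(h_l-g_l)+e,\qquad p(g_l)=a_l(h_l-g_l)+e',$$

where $|e|,|e'|\le4\rho_l\le36a_lu/K$. This bound includes the term $\beta r^0$.

We show by induction that each pair is fixed in turn by two steps of length at most $2/a_l$. The steps for earlier pairs have total length at most $4/((K-1)a_l)$. During them $h_l/u\approx1$ and $g_l/u\approx0$, and $g_l$ increases. Thus neither variable vanishes early.

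When the turn of pair $l$ comes, $h_l$ reaches zero at a length $\tau$ with $a_l\tau\approx1$, and then $g_l/u\approx1$. In the following step $g_l$ reaches zero, again with $a_l\tau\approx1$.

These lengths total at most $5/(Ka)$, so the preceding estimates apply at every stage. By (6), each length is less than $a_{cg}$. They are therefore the lengths that the algorithm uses. ∎

**Lemma 3** In a carry, the steps of Lemma 2 are followed by one step of length $a_{cg}$ that leaves all free variables positive. The next step, from $y'$ to $y$, has length less than $a_{cg}$ and brings only $s_k$ to zero. Moreover $\|y-y'\|_A\asymp\rho/\delta$.

**Proof:** Let $Y$ be the set of non-idle variables that are positive at $x^0$. After Lemma 2, the free set is $Y\cup\{h_k,g_k\}$. Write $w=x-x^0$.

The residual $r^0$ vanishes on $Y$. The entries joining $Y$ to the other free variables are $O(\varepsilon\delta)$, because $\delta_l\le\delta$ for $l\in\Pi$. Hence, during the first $2|\Pi|+2$ steps and as long as their lengths are at most $2/a$,

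$$w_Y=O(\varepsilon\delta\rho),\qquad r_Y=O(\varepsilon\delta\rho). \tag{7}$$

Define

$$W=\frac a\rho\Big(w(h_k),\,w(g_k),\,\frac{w(s_k)}{\varepsilon\delta}\Big),\qquad R=\frac1\rho\Big(r(h_k),\,r(g_k),\,\frac{r(s_k)}{\varepsilon\delta}\Big).$$

By (4) and (7),

$$R=(1-W_1+W_2,\;W_1-W_2,\;W_1-4W_3)+O(\varepsilon).$$

After the first step $W\approx(1,0,0)$, and the short steps preserve this. At the last restart the residual $\tilde r$ therefore has $R\approx(0,1,1)$.

The next step is along $\tilde r$, with $a\,a_{cg}\approx1$. It gives $W\approx(1,1,1)$ and $R\approx(1,0,-3)$. No variable vanishes, by these values and (7). Then $\beta\approx1$, and the new direction satisfies

$$\frac1\rho\Big(p(h_k),\,p(g_k),\,\frac{p(s_k)}{\varepsilon\delta}\Big)\approx(1,1,-2),\qquad p_Y=O(\varepsilon\delta\rho).$$

The conjugacy relation $p^TA\tilde r=0$ gives

$$a\,(p(h_k)-p(g_k))\,(\tilde r(h_k)-\tilde r(g_k))=O(\delta^2\rho^2),$$

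so $p(h_k)-p(g_k)=O(\delta^2\rho)$. Consequently

$$p^TAp=a\delta^2p(h_k)^2+O(\varepsilon^2\delta^2\rho^2),\qquad a\delta^2a_{cg}\approx1 .$$

By Lemma 1 and (7), $s_k=(1+O(\varepsilon))\,\varepsilon\rho/(a\delta)$. Thus $s_k$ reaches zero at a length $\tau$ with $a\delta^2\tau\approx1/2$, which is less than $a_{cg}$. Also $\|\tau p\|_A\asymp\rho/\delta$.

It remains to show that no other variable vanishes by then. Both $h_k$ and $g_k$ increase. The variables in $Y$ move by $O(\varepsilon\rho/\delta)=O(\varepsilon^{5k})$. By Lemma 1, this leaves $t_k$ and all free variables of smaller index positive.

Let $z$ have index greater than $k$. It is positive at $x^0$, and $A_{zz}\le8a/K$. Stationarity gives

$$\sum_{z'}|A_{zz'}|\,x^0(z')=2A_{zz}x^0(z)-b(z)\le 24(a/K)\,x^0(z).$$

Each neighbor of $z$ is $s_k$ or has index greater than $k$. Before the last step we have $|w(s_k)|\le2\delta^2x^0(s_k)$, and the step lengths total at most $3/a$. Induction over these steps gives, for all such $z$,

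$$|w(z)|\le2\delta^2x^0(z),\qquad |r(z)|\le48(a/K)\,\delta^2x^0(z).$$

Hence $|\tau p(z)|\le144\,x^0(z)/K$, and $z$ stays positive. ∎

**Lemma 4** In an advance or a repair, $x^0$ leads to type $[k;H]$. In a carry, it leads to type $[k;H^+]'$, where $H^+=\{i\in H:i<k\}\cup\{k\}$.

**Proof:** Take the opening of Lemma 2, extended in a carry by Lemma 3. Let $x'$ be stationary, with support in $J'$ and $f(x')\le\varphi$. Put $w=x'-x^0$ and

$$G=2\big(f(x^0)-f(x')\big)=2w^Tr^0-\|w\|_A^2 .$$

By (2), $G$ is at least twice the decrease in the first step. The pending $h_l$ have $w(h_l)=0$. By (5), each idle $g_i$ with $w(h_i)=0$ contributes $O(\eta\|w\|_A)$ to $w^Tr^0$.

*Advance.* Write $r_t=r^0(t_k)$ and $r_s=r^0(s_k)$, so that $r_s\asymp\varepsilon^2r_t$. From $G>0$ we get $\|w\|_A=O(r_t)=O(\varepsilon^{5k-2})$. By (5) and Lemma 1, all non-idle variables that were positive remain so.

The first step decreases $f$ at least as much as a step of length $1/(8a)$ would. Therefore

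$$G\ge\frac{r_t^2}{8a}+\frac{3r_s^2}{16a}-O(\varepsilon^{18L}). \tag{8}$$

If $x'(t_k)=0$, then $G=O(r_s^2)$, contrary to (8).

Suppose instead that $x'(s_k)=0$. The only possible free neighbor of $t_k$ is $s_{k-1}$, with coupling $O(\varepsilon^3)$. Apply (5) to $w-w(t_k)e_{t_k}$ and complete the square. This gives $\|w\|_A^2\ge(8a-O(\varepsilon^6))\,w(t_k)^2$. Hence $G\le r_t^2/(8a)+O(\varepsilon^6r_t^2)$, again contrary to (8). So $x'$ has type $[k;H]$.

*Repair.* Now $\|w\|_A=O(\varepsilon^{5k})$, so all non-idle variables that were positive remain so. If $x'(s_k)=0$, then $G=O(\eta^2)$. But the first step decreases $f$ by an amount $\asymp\varepsilon^{10k}$. So $x'(s_k)>0$.

*Carry.* Here

$$w^Tr^0=(\rho+O(\eta))\,w(h_k)+O(\eta\|w\|_A),$$

so $\|w\|_A=O(\rho/\delta)=O(\varepsilon^{5k-1})$. Thus $t_k$ and the non-idle positive variables of smaller index remain positive.

If $h_k$ or $g_k$ is zero at $x'$, then (5) gives $w(h_k)=O(\|w\|_A+\eta)$, and so $G=O(\rho^2)$. This is impossible, since (2) and Lemma 3 give $G\ge\|y-y'\|_A^2\asymp\rho^2/\delta^2$. Finally, $x'(s_k)=0$, and Lemma 1(iii) settles the variables of larger index. ∎

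We can now count the outer iterations. A *five-point matrix* is one whose variables are the nodes of a rectangular grid, with nonzero off-diagonal entries only between horizontal or vertical neighbors.

**Theorem 1** For each $N\ge2$ there is a problem (1) of order $n=6N+6$ on which Polyak's algorithm, started at $x=0$, performs at least $2^{n/6}-1$ outer iterations. The matrix is a five-point Stieltjes matrix on a grid with three rows. The entries of $A$ and $b$ are rational numbers with at most a constant times $n^3$ binary digits.

**Proof:** By Lemma 4, $L$ advances take the origin to type $[L;\emptyset]$. Read $H$ as a binary number whose least significant digit has index $L$. A carry at $k$, a repair, and $L-k$ advances then add one to this number.

The condition $\Pi\ne\emptyset$ holds for every carry with $k>2$, because $2\notin H$. So $H$ runs through all subsets of $\{4,6,\dots,L\}$. There are $2^{N-2-j}$ carries at $k=L-2j$, and the number of outer iterations so far is

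$$2N+\sum_{j=0}^{N-2}(2+2j)\,2^{N-2-j}=2^{N+1}-2 .$$

At this point $h_2$ is a violator, so at least one more follows.

Use the grid with columns $0,\dots,L+1$ and rows $-1,0,1$. Place $s_k$ in column $k$ of row $0$. For even $k$, place $t_{k-1},t_k,h_k,g_k$ in columns $k-2,k-1,k,k+1$ of row $(-1)^{k/2}$. Every coupling in (3) then joins neighbors. Give each of the six unused nodes a decoupled variable with diagonal entry $1$ and right side $-1$. These variables are never freed.

Each entry is a sum of at most two signed powers of two, with exponents bounded by a constant times $N^3$. ∎

## 3. The Effect of the Scaling Matrix $\bar M$

### 3.1 Diagonal Scaling

The example uses diagonal entries of very different sizes, so one might expect diagonal scaling to remove the difficulty. It does not.

**Corollary** For each $N\ge2$ there is a problem (1) of order $n=12N$, with unit diagonal and entries of polynomial length, on which O'Leary's algorithm with diagonal scaling performs at least $2^{n/12}$ outer iterations from $x=0$.

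**Proof:** First apply O'Leary's algorithm to (3) with $\bar M=I$. In Lemma 2 the second direction now has $\beta=0$, which the proof allows. The short steps alternate between scaled steps and initial steepest descent steps. Their number is even, so the last is a steepest descent step. A conjugate gradient run therefore begins immediately after it, as Lemma 3 requires. Lemma 4 and the count are unchanged.

Now replace $b$ by $b\otimes(1,1)^T$ and $A$ by

$$A\otimes I_2+(I-\operatorname{diag}A)\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

This is a Stieltjes matrix with unit diagonal, so diagonal scaling gives $\bar M=I$. The iterates are $x\otimes(1,1)^T$, where $x$ runs through the former iterates. ∎

### 3.2 Scalings Based on Factorizations and Iterative Algorithms

We now treat the following choices from [11] together:

- the diagonal part of $A$;
- the tridiagonal part of $A$;
- the incomplete factorization $LL^T$ with the sparsity pattern of $A$ [10];
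- the linear SSOR matrix, a positive multiple of $(D-\omega E)D^{-1}(D-\omega E^T)$, where $A=D-E-E^T$, $D$ is diagonal, $E$ is strictly lower triangular, and $0<\omega<2$.

The matrix $\bar M$ may be formed directly from $A_{JJ}$. It may also be obtained from the scaling $M=LL^T$ of $A$ by any of the three methods of [11], which give $M_{JJ}$, $((M^{-1})_{JJ})^{-1}$ and $L_{JJ}L_{JJ}^T$.

We replace each variable by a tightly coupled group. The scalings do not detect that the group can move cheaply as a whole. This effect is familiar from diffusion problems with high contrast [14]. It is also well known that isolated large eigenvalues merely delay conjugate gradient convergence [1]. Because of the bounds, we need a statement about the whole path. Its proof uses the classical idea of quasi-orthogonality [13] and standard properties of conjugate gradients [7].

From here on, $O$ and $o$ have their usual meaning as $\Lambda\to\infty$.

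**Lemma 5** Let $T=S_\Lambda\oplus U_\Lambda$ be symmetric positive definite, with blocks of fixed order, and let $c_\Lambda=(c_S,c_U)$. Suppose that

- $S_\Lambda\to S$, with $S$ positive definite, and $c_S\to c\ne0$;
- $\lambda_{\min}(U_\Lambda)\to\infty$, and $c_U^TU_\Lambda^{-1}c_U$ is bounded.

Let $v_m$ and $y_q$ be the conjugate gradient iterates from zero for $Tv=c_\Lambda$ and $Sy=c$, the latter continued as a constant after termination. Put

$$\mathcal E_\Lambda(v)=\tfrac12\|v-T^{-1}c_\Lambda\|_T^2,\qquad \mathcal E(y)=\tfrac12\|y-S^{-1}c\|_S^2 .$$

Then every sequence $\Lambda\to\infty$ has a subsequence along which the number of steps is constant, $v_m\to(\bar y_m,0)$, and the following hold.

(i) If $\bar y_m=0$, all zeros of the $m$-th residual polynomial tend to infinity.

(ii) Unless $\bar y_m=\bar y_{m+1}=0$, both points lie on one segment $[y_{q-1},y_q]$. If points $v\in[v_m,v_{m+1}]$ tend to $(y,0)$, then

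$$\limsup\mathcal E_\Lambda(v)\le\mathcal E(y_{q-1})-\tfrac12\|y-y_{q-1}\|_S^2 .$$

**Proof:** Let $R_m$ and $R^S_q$ be the residual polynomials of the two iterations, equal to $1$ at zero. Choose the subsequence so that the number of steps is constant and all zeros converge in $(0,\infty]$. Factor $R_m=\Phi_m\Psi_m$, with both factors equal to $1$ at zero, where $\Phi_m$ contains the $q(m)$ zeros that have finite limits. Interlacing gives $q(m)\le q(m+1)$.

On bounded sets $\Psi_m\to1$, and $\Phi_m$ tends to a polynomial $\Phi$ of degree $q=q(m)$. Since $\|v_m\|_T$ is bounded, the second block of $v_m$ tends to zero. The first tends to a point $\bar y_m$ with residual $\Phi(S)c$. If $q=0$, then $\bar y_m=0$.

Let $q\ge1$. Orthogonality of residuals gives

$$c_\Lambda^TR_m(T)\Psi_m(T)T^jc_\Lambda=0,\qquad 0\le j\le q-1. \tag{9}$$

In an eigenvector basis, the block $U_\Lambda$ contributes $\sum_i c_i^2R_m(\lambda_i)^2\lambda_i^j/\Phi_m(\lambda_i)$. The sum $\sum_i c_i^2R_m(\lambda_i)^2/\lambda_i$ is bounded. So the contribution tends to zero for $j\le q-2$. For $j=q-1$ it is zero or has sign $(-1)^q$.

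Thus $\bar y_m$ lies in the $q$-th Krylov space of $(S,c)$, and its residual is orthogonal to the preceding one. If $y_{q-1}$ is already the solution, then $\bar y_m=y_{q-1}$. Otherwise, for some $\theta$,

$$\bar y_m=(1-\theta)y_{q-1}+\theta y_q,\qquad \Phi=(1-\theta)R^S_{q-1}+\theta R^S_q .$$

The leading coefficients show that $\theta>0$. For $j=q-1$, the contribution of the first block to (9) tends to $1-\theta$ times a number of sign $(-1)^{q-1}$. Hence $\theta\le1$. In either case $\bar y_m$ is a nonzero point of $[y_{q-1},y_q]$. This proves (i).

Now let $q=q(m+1)\ge1$. Let $v^*$ be the vector with residual polynomial $\Psi_{m+1}R^S_{q-1}$, which has degree at most $m$. On the spectrum of $U_\Lambda$, the ratio $R^S_{q-1}/\Phi_{m+1}$ tends to zero. Hence

$$v^*\to(y_{q-1},0),\qquad \mathcal E_\Lambda(v^*)\to\mathcal E(y_{q-1}).$$

The minimizing property of conjugate gradients gives

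$$\mathcal E_\Lambda(v)+\tfrac12\|v-v^*\|_T^2=\mathcal E_\Lambda(v^*)\qquad\text{for }v=v_m,\ v_{m+1}.$$

By convexity, "$\le$" holds between these points. This yields the inequality in (ii).

In particular $\mathcal E(\bar y_m)\le\mathcal E(y_{q-1})$. The function $\mathcal E$ decreases strictly along the polygon $y_0,y_1,\dots$, and $q(m)\le q$. Hence $\bar y_m\in[y_{q-1},y_q]$. ∎

The limiting path therefore runs along the conjugate gradient polygon of the small problem, from zero to the solution, and cuts no corner.

**Theorem 2** Let $0<\omega<2$ and $N\ge2$. There is a problem (1) of order $n=48N$, with at most eight nonzero entries in each row of its Stieltjes matrix, and a stationary starting point, from which O'Leary's algorithm performs at least $2^{n/48}$ outer iterations. The same problem serves for each of the four scalings above and each way of forming $\bar M$.

**Proof:** *Construction.* Replace each variable $z$ of (3) by a *main* group $X_z$ and a *trailing* group $\Xi_z$, each of four variables. Denote their first components by $x(z)$ and $\xi(z)$. The trailing groups serve to absorb the unscaled steepest descent steps. Put

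$$C=\begin{pmatrix}2&-1&0&-1\\-1&2&-1&0\\0&-1&2&-1\\-1&0&-1&2\end{pmatrix},\qquad f_\mu(x,\xi)=f(x)+\frac\mu2\|x-\xi\|^2,$$

$$F=f_\mu(x,\xi)+\frac\Lambda2\sum_z\big(X_z^TCX_z+\Xi_z^TC\,\Xi_z\big).$$

Order the variables group by group. The Hessian $\hat A$ of $F$ is a Stieltjes matrix with the stated sparsity. We write $\hat r$ for its residual.

Start at the origin, with the bounds $x\ge0$. Give all other variables lower bounds so negative that the set $\{F\le0\}$ does not meet them. A translation puts the problem in the form (1), with a stationary starting point.

Finally, present the problem to the algorithm with each trailing variable divided by $\Lambda$. We keep the undivided coordinates for the analysis. All the scalings under consideration commute with positive diagonal changes of variables, so the scaled steps are unaffected. The steepest descent direction becomes $\Gamma\hat r$, where $\Gamma$ is $1$ on the main groups and $\Lambda^2$ on the trailing groups.

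At every stationary point that the algorithm can reach, all groups are constant and $\xi=x$. These points correspond to stationary points of (3), with the same values and violators. It suffices to prove the following claim.

*If $x^{(0)}$ leads to a class, then for small $\mu$, and then large $\Lambda$, the scaled inner iteration from the corresponding point ends in that class.*

There are finitely many stationary points and scalings, so one choice of $\mu$ and $\Lambda$ then serves for all. The count in Theorem 1 gives $2^{N+1}-1\ge2^{n/48}$ outer iterations.

Keep $\mu$ fixed for now. Since $F$ decreases, all iterates are bounded, each group is constant up to $O(\Lambda^{-1/2})$, and $\hat r=O(\Lambda^{1/2})$.

*A scaled run.* Applied to $C$, each scaling gives a positive definite matrix $M_0$. For the incomplete factorization, the pivots are $2,\ 3/2,\ 4/3,\ 3/4$. By continuity, $B=\bar M/\Lambda$ tends to a positive definite block diagonal matrix. Its block is $M_0$ on every *whole* group, meaning a group with no fixed variable.

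Let the columns of $P$ be the indicator vectors of the whole groups. They span the null space of $(I\otimes C)_{JJ}$. Moreover $P^TBP\to\gamma I$, where $\gamma$ is the sum of the entries of $M_0$.

The scaled run is the conjugate gradient iteration for $T=B^{-1/2}\hat A_{JJ}B^{-1/2}$. This matrix has one bounded eigenvalue for each column of $P$, and its other eigenvalues are of order $\Lambda$. The invariant subspace of the bounded eigenvalues has an orthonormal basis

$$B^{1/2}P(P^TBP)^{-1/2}+O(1/\Lambda).$$

Now $P^T\hat A_{JJ}P$ and $P^T\hat r$ are the Hessian and residual of $f_\mu$ on its free variables. Thus Lemma 5 applies, with $S$ equal to this Hessian divided by $\gamma$, and $c$ equal to the limiting residual divided by $\sqrt\gamma$. With the bounds ignored, the run follows in the limit the *unscaled* conjugate gradient polygon of $f_\mu$.

*Leaving the bounds.* The violators start at zero, so convergence alone does not keep them positive at the beginning of the first run. Let $r$ be the residual of $f_\mu$ on its free variables at $x^{(0)}$. It is supported on the violators. The initial steepest descent step is $(r\otimes e_1)(1+o(1))/(2\Lambda)$. It leaves the residual $r\otimes(e_1-Ce_1/2)+o(1)$.

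Let $w$ be the total displacement from the stationary point to an iterate of the first run, and suppose $w\to0$. The decrease in $F$ is at least that of the initial step. So, for some constant $\kappa>0$,

$$w^T(r\otimes e_1)\ge\tfrac12\|w\|_{\hat A}^2+\kappa/\Lambda. \tag{10}$$

By Lemma 5(i), the zeros $\theta_j$ of the residual polynomial $R_m$ tend to infinity. On bounded sets, therefore,

$$\psi(\lambda):=\frac{1-R_m(\lambda)}{\lambda}=(1+o(1))\sum_j\frac1{\theta_j}. \tag{11}$$

After passing to a subsequence, there are two cases.

If $\Lambda\|w\|\to\infty$, then (10) shows that the part of $w$ belonging to the large eigenvalues is $o(\|w\|)$. By (11), $w/\|w\|$ tends to a positive multiple of $Pr$.

If $\Lambda\|w\|$ is bounded, then so is $\sum_j\Lambda/\theta_j$, by (11). The polynomials $\Lambda\psi(\Lambda\lambda)$ then have bounded coefficients. All whole groups have the same limiting blocks $C$ and $M_0$. So, along a further subsequence, $\Lambda w\to r\otimes u$ for some $u\in\mathbb R^4$. By (10), $u_1>0$.

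In both cases every violator is positive for large $\Lambda$. Thus the first run meets no bound near its starting point.

*The steepest descent step after a restart.* Suppose that $\|x-\xi\|$ is bounded away from zero. The components of $\hat r$ on $\Xi_z$ sum to $\mu(x(z)-\xi(z))$. Hence the trailing part $\hat r_\Xi$ is bounded away from zero, and

$$d:=\Lambda^{-2}\Gamma\hat r=\hat r_\Xi+O(\Lambda^{-3/2}).$$

We have $d^T\hat r=\|\hat r_\Xi\|^2+O(1/\Lambda)$ and $\|d\|_{\hat A}=\|\hat r_\Xi\|_{\hat A}+O(1/\Lambda)$. The least eigenvalue of a trailing block $\Lambda C+\mu e_1e_1^T$ tends to $\mu/4$. The step is therefore $(4\theta/\mu)d$, with $0\le\theta\le1+o(1)$.

Averaging over the groups, we see that the step changes $x$ by $o(1)$ and changes $\xi$ by $\theta(x-\xi)+o(1)$. In particular, it is not shortened if the free components of $x$ are bounded away from zero.

*Following the opening.* Let $x^{(1)},x^{(2)},\dots$ be the points at which the opening from $x^{(0)}$ fixes a variable. Then

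$$x^{(i)}\notin\operatorname{conv}\{x^{(0)},\dots,x^{(i-1)}\}. \tag{12}$$

Indeed, the variable fixed at $x^{(i)}$ is positive at $x^{(1)},\dots,x^{(i-1)}$ and nonnegative at $x^{(0)}$, and $x^{(i)}\ne x^{(0)}$.

Take limits along arbitrary subsequences, first as $\Lambda\to\infty$ and then as $\mu\to0$. We show by induction that the scaled algorithm fixes the same variables as the opening. We show also that, at its $i$-th restart, $x$ tends to $x^{(i)}$ and $\xi$ tends to a point of the convex hull in (12).

As $\mu\to0$, the relevant conjugate gradient steps for $f_\mu$ tend to those for $f$, with $\xi$ unchanged. In the opening, a run stops when one variable crosses zero in the interior of a segment while the other free variables are positive. Lemma 5(ii) shows that the scaled run stops at the same variable and, in the limit, at the same point. For the first run we also use the positivity of the violators proved above.

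By (12), $x-\xi$ is then bounded away from zero. In the limit, the ensuing steepest descent step leaves $x$ unchanged and moves $\xi$ along the segment toward $x$. This completes the induction.

On any face, the minima of $F$, $f_\mu$ and $f$ over the free variables agree. The inequality in Lemma 5(ii) therefore gives $\limsup F\le\varphi$ at the end of the opening, with $\varphi$ as in (2). From then on $F$ decreases and no variable is freed. There are finitely many stationary points, so for small $\mu$ and large $\Lambda$ the final one has support in $J'$ and satisfies $f\le\varphi$. This proves the claim. ∎

## 4. Comparison with Other Algorithms

Exponential examples in which a smaller problem is traversed twice go back to Klee and Minty [9], and our counter follows that plan. For convex quadratic minimization, the closest results known to us are those of De Loera, Haddock and Rademacher [3] for Wolfe's method, and of Disser and Mosis [5] for further insertion rules and for the Lawson–Hanson algorithm. Those algorithms free one variable at a time and move straight toward the minimizer on a face.

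On problem (1), any method that frees violators and moves straight toward that minimizer needs at most $n$ outer iterations, by the argument in Section 1. Foniok, Fukuda, Gärtner and Lüthi [6] proved that every simple principal pivoting rule takes linearly many steps on M-matrix problems, from any basis. The primal-dual active set method also converges monotonically on them [8].

Our examples therefore depend on a different cause, the bending of the conjugate gradient path. At every outer iteration the chosen linear system has a feasible solution. If the inner iteration ignored the bounds and ran to completion, the same conjugate gradient method would solve each example in at most $n$ outer iterations.

## 5. Discussion and Conclusions

On sparse Stieltjes problems, the worst-case number of outer iterations is $2^{\Theta(n)}$. This holds for Polyak's algorithm and for O'Leary's with diagonal, tridiagonal, no-fill incomplete Cholesky, or linear SSOR scaling. The counting bound of [11] can thus be improved on this class by at most a constant factor in the exponent. To keep the linear bound for M-matrices, it is enough to omit the bound test from the inner iteration and start at a stationary point.

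The results concern exact termination in exact arithmetic. The matrices are very ill conditioned, and the matrix of (3) is not diagonally dominant. We make no claim about the constant-coefficient Laplacian, about stopping at a fixed tolerance, or about the nonlinear SSOR scaling of [11] that enforces the bounds within each sweep. Theorem 1 and its Corollary have data of polynomial length, whereas the limiting argument for Theorem 2 gives no such bound.
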